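# The Demand Patterns for Which Directed Integer Multiflow Has a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an arc-capacitated digraph and a demand graph $H$ on its terminals, the *maximum integer multiflow* problem asks for the largest number of flow units that can be routed between pairs joined in $H$. The multiterminal flow problem is the case where $H$ is complete. Let $r$ be the largest order of a triangular submatrix with nonzero diagonal in the adjacency matrix of $H$. For every fixed $H$ with $r$ large enough, we prove that the problem is $\mathcal{NP}$-hard to approximate within $\Omega(\log\log r)$, and that its integrality gap is $\Omega(\log\log r)$ even in acyclic digraphs. This applies in particular to linearly ordered terminals. Conversely, for every fixed $r$, we compute in polynomial time an integer multiflow and a multicut whose ratio is at most $2^{2^{O(r\log r)}}$. Hence, if $\mathcal P\ne\mathcal{NP}$, a class of demand graphs admits a constant-factor approximation in digraphs exactly when $r$ is bounded on it. Unconditionally, these are also exactly the classes with a bounded ratio between minimum multicut and maximum integer multiflow.

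## 1 Introduction

Many routing problems ask for as many indivisible units as possible between certain pairs of nodes of a network. The input is a digraph $G=(V,E)$ with integer capacities and a loopless digraph $H$ on a set of *terminals* of $G$, whose arcs are the *demands*. The *maximum integer multiflow problem* (MaxIMF) is to find a largest multiset of paths that respects the capacities, each path going from $s$ to $t$ for some demand $(s,t)$. We write $\nu$ for its optimum and $\nu^*$ for the optimum of its continuous relaxation. We write $\tau$ for the minimum capacity of a *multicut*, i.e., of a set of arcs meeting all such paths. Thus $\nu\le\nu^*\le\tau$.

When $H$ is complete bipartite and directed from one side to the other, MaxIMF is a maximum flow problem and the three numbers are equal (see [10] for the weighted problems with integer optima). When $H$ is a matching, MaxIMF is $\mathcal{NP}$-hard to approximate within $|E|^{1/2-\epsilon}$ [8]. Between these extremes lies the *maximum integer multiterminal flow problem* (MaxIMTF), where $H$ is complete on $k$ terminals. Garg et al. [7] approximate it within $2\log_2k$. Bentz [1] proves it $\mathcal{NP}$-hard for $k=2$ and improves the ratio to $2\log_2(k_L+2)$, where $k_L$ counts the terminals lying on a cycle through no other terminal. He asks whether a constant ratio is possible.

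For MaxIMTF itself, a short argument gives such a ratio. Declaring each terminal a source or a sink at random preserves a quarter of any multiflow in expectation, and leaves a maximum flow problem. This argument does not explain which demand patterns are approximable. For instance, let the sources be the points and the sinks the lines of a projective plane of order $q$, with a demand for each non-incident pair. Every complete bipartite set of demands then contains only an $O(1/q)$ fraction of them [9]. We shall see that this pattern nevertheless admits a constant ratio, whereas the dense pattern given by a linear order does not.

The deciding parameter is the *triangular rank* $r(H)$. It is the largest $r$ for which there are demands $(s_1,t_1),\dots,(s_r,t_r)$ such that $(s_i,t_j)$ is not a demand whenever $i<j$. It equals 2 for MaxIMTF. It is at most $d$ when the demands are the nonzero entries of a matrix of rank $d$ over some field, and it is at most 3 for projective planes. It equals $k$ for a matching of size $k$. It also equals $k$ for the *skew biclique* of order $k$, in which $(s_i,t_j)$ is a demand if and only if $i\ge j$. By Ramsey's theorem, a class has bounded triangular rank exactly when it excludes some matching and some skew biclique as submatrices.

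Two earlier works are closest to ours. Chekuri and Madan [2] use this parameter, under the name of induced matching extensions, and prove $\tau\le r(H)\,\nu^*$. Their bound concerns fractional flows only. Marx and Wollan [11] show, for vertex-disjoint paths in undirected graphs, that matchings and skew bicliques are the obstructions to fixed-parameter tractability. They also bound $\tau$ by an exponential function of $\nu$ when large induced matchings are excluded. We know of no previous constant-factor approximation of directed MaxIMF for all patterns of triangular rank 3, and of no superconstant hardness for skew bicliques.

We first prove that every demand graph of large triangular rank $r$ has inapproximability and integrality gap $\Omega(\log\log r)$ (Section 2). We then turn to bounded rank. We round a fractional multiflow with bounded congestion (Section 3), and we show how to merge two families of disjoint paths (Section 4). Combining these tools gives an integer multiflow within a constant factor of $\tau$, and hence the classification (Section 5).

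All algorithms below are deterministic, and "polynomial time" always refers to fixed $r$. Parallel arcs are allowed.

## 2 Inapproximability Proof

We reduce from the following problem, which is $\mathcal{NP}$-complete [5]. Given a digraph $\Gamma$ with vertices $a,a',b,b'$, decide whether it has arc-disjoint paths from $a$ to $a'$ and from $b$ to $b'$. If so, we call $\Gamma$ *solvable*. All arcs in this section have capacity 1.

As in [8], we place copies of $\Gamma$ in a grid. A *crossing* has rows directed from left to right and columns directed from top to bottom. Each intersection is replaced by a copy of $\Gamma$, which the row traverses from $a$ to $a'$ and the column from $b$ to $b'$. (If there are no columns, the rows are single arcs.)

If $\Gamma$ is solvable, all rows and columns can be followed simultaneously. Otherwise, no left-to-right path is arc-disjoint from a top-to-bottom path. Indeed, two such paths must cross in the plane, while two paths that both turn at an intersection only touch. So at some intersection both would go straight, which would solve $\Gamma$.

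Fix $H$, let $r=r(H)$, and take demands $(s_i,t_i)$ as in the definition of $r$. The $s_i$ are distinct, and so are the $t_i$. Each of these demands thus shares an end with at most two others, and at least $r/3$ of them have pairwise distinct ends. Keep $2^\ell-1$ of those, where $\ell=\lfloor\log_2(r/3)\rfloor$. All other terminals will be isolated in $G$.

Consider the complete binary tree of height $\ell$. A node $I$ has height $h(I)$ and *size* $|I|=2^{h(I)}$, and an inner node $J$ has children $J_0$ and $J_1$. Order the inner nodes so that each $J$ comes after those in the subtree of $J_1$ and before those in the subtree of $J_0$. Assign the demands to them in this order. Then $(s_J,t_J)$ is a demand, and $(s_Z,t_J)$ is not if $Z$ precedes $J$.

Call $Z$ a *destination* of $I$ if $I$ lies in the subtree of $Z_0$. The digraph $G$ has a vertex $u(I,Z)$ for each node $I$ and each destination $Z$ of $I$, and the following arcs.

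- For each leaf $I$ and each destination $Z$ of $I$, there is an arc from $s_Z$ to $u(I,Z)$.
- For each inner node $J$ and each destination $Z$ of $J$, there are $|J|/2$ parallel arcs from $u(J_0,Z)$ to $u(J,Z)$.
- For each inner node $J$, there is a crossing with $|J|/2$ rows from $u(J_0,J)$ to $t_J$. For each destination $Z$ of $J$, it has $|J|/2$ columns from $u(J_1,Z)$ to $u(J,Z)$. The columns are placed from left to right by increasing height of $Z$.

Exactly $|I|$ arcs enter $u(I,Z)$. Let $N=\ell2^{\ell-1}$.

**Lemma 1.** *If $\Gamma$ is solvable, then $\nu\ge N$. Otherwise, $\nu=O(N/\log\ell)$.*

*Proof.* For each inner node $Z$ and each leaf in the subtree of $Z_0$, route one unit from $s_Z$ to $t_Z$ through the vertices $u(\cdot,Z)$. Each row, column and parallel arc can be given to exactly one of these $N$ units. If $\Gamma$ is solvable, this yields arc-disjoint paths.

Now assume that $\Gamma$ is not solvable, and consider an integer multiflow. A path ending at $t_J$ climbs the tree from a leaf to a child of $J$. It *visits* each node $I$ on the way, through one vertex $u(I,Z)$. Because of the order of the columns, $h(Z)$ never decreases along the path.

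Every destination of a leaf in the subtree of $J_1$ precedes $J$. Indeed, it either lies in that subtree or has $J$ in the subtree of its own 0-child. So a path ending at $t_J$ cannot come from $J_1$. It passes through $u(J_0,J)$ and traverses the crossing of $J$ from left to right. Call $J$ *active* if some path ends at $t_J$. We obtain two facts.

(a) If $J$ is active, no path visits $J_1$, since it would traverse the crossing of $J$ from top to bottom.

(b) For $h\ge h(I)$, at most $(h-h(I))\,|I|$ paths visit $I$ and end at sinks of height at most $h$. Indeed, each of them uses a vertex $u(I,Z)$ with $h(I)<h(Z)\le h$.

Delete the tree edge $JJ_1$ for every active $J$. Call an active node a *top* if it has no active proper ancestor in its component. For a top $J$, let $T_J$ consist of $J$ and its descendants in that component, and let $w_J$ be the sum of their sizes. The sets $T_J$ are disjoint, so $\sum_J w_J\le(\ell+1)2^\ell$. By (a), the sink of each path and all the nodes it visits belong to a single $T_J$.

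The sinks of height less than $\ell^{3/4}$ receive at most $\ell^{3/4}2^{\ell-1}$ paths in total. So consider a top $J$ of height $h\ge\ell^{3/4}$, and let $m=\lceil\sqrt\ell\,\rceil$. We may assume $\ell$ large, so that $m<h$. Let $a_i$ be the total size of the nodes of $T_J$ at depth $i$ below $J$.

The difference $a_i-a_{i+1}$ is half the total size of the active nodes at depth $i$, so it bounds the number of paths ending there. Hence $(a_i)$ is nonincreasing, and at most $a_m\le w_J/m$ paths end in $T_J$ at depth $m$ or more.

Let $f$ be the number of paths ending in $T_J$ at depth less than $m$. For $m\le i\le h$, each of them visits a node of $T_J$ at depth $i$. By (b), $f\le i\,a_i$. Therefore
$$w_J\ \ge\ f\sum_{i=m}^{h}\frac1i\ \ge\ f\ln\frac hm\ =\ f\cdot\Omega(\log\ell).$$
So $O(w_J/\log\ell)$ paths end in $T_J$. Summing over the tops proves the lemma. □

For fixed $H$, the reduction is polynomial. For the integrality gap, let $\Gamma$ consist of arcs from $a$ and $b$ to a vertex $x$, an arc $xy$, and arcs from $y$ to $a'$ and $b'$. This digraph is not solvable, and $G$ is acyclic. The $N$ paths above use each arc at most twice, so $\nu^*\ge N/2$. We have proved:

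**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds for every fixed demand graph $H$ whose triangular rank $r$ is large enough. Directed MaxIMF with demand graph $H$ is $\mathcal{NP}$-hard to approximate within $\gamma\log\log r$, even with unit capacities. Moreover, it has an acyclic instance with $\nu^*\ge(\gamma\log\log r)\,\nu>0$.*

## 3 Routing with Bounded Congestion

From now on $r(H)\le r$. We first pass to vertex-disjoint paths. An optimal fractional multiflow can be computed and decomposed into at most $p=|E(H)|\,|E|$ paths. If $\nu^*\ge2p$, rounding down their values keeps half of it, and we are done. Otherwise we can cap all capacities at $2p$ and replace each arc by parallel unit arcs.

Let $D$ be the line digraph of the result. For each arc $e$ leaving a terminal, add to $D$ a new *source* with a single arc to $e$. Add *sinks* symmetrically. The *colour* $c(s)$ of a source $s$ is the set of sinks whose terminal forms a demand with the terminal of $s$. Sources with empty colour are discarded. A *route* is a walk of $D$ from a source $s$ to a sink in $c(s)$. Vertex-disjoint routes give an integer multiflow. Moreover, the routes can be given nonnegative weights of total $\nu^*$, with load at most 1 on each vertex.

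The *rank* of a family of nonempty sets is the greatest length of a sequence of its members in which none is contained in the union of its predecessors. Our colours have rank at most $r$. A *flat* is a union of one or more colours, and $U$ is the union of all colours. For any family of colours of rank at most $r$, we have:

(F1) A chain of flats has at most $r$ members.

(F2) The colours contained in a flat $F\ne U$ have rank at most $r-1$.

(F3) The unions of two distinct colours have rank at most $r-1$.

For (F1), pick in each member of the chain a colour not contained in the previous member. For (F2), append to a sequence a colour not contained in $F$. For (F3), the successive unions of a sequence form a chain of flats, and its first member strictly contains a colour.

**Lemma 2.** *One can find in polynomial time at least $\nu^*$ routes such that each vertex of $D$ lies on at most $r$ of them.*

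*Proof.* We maintain a subgraph $D_s$ for each source $s$, in which every arc lies on a route from $s$. The routes from $s$ in $D_s$ are *allowed*. Initially all routes are allowed. The first invariant is:

(C) Suppose that allowed routes $A_1B_1,\dots,A_qB_q$ are split at the same vertex, and that all the walks $A_iB_{i+1}$ (indices modulo $q$) are routes. Then these routes are allowed.

Partition the allowed routes through a vertex $v$ into *classes*, by the equivalence relation generated by having the same source or the same sink. There are at most $r$ classes. Otherwise, choose routes from $r+1$ classes, with sources $s_i$ and sinks $t_i$, and draw an arc $i\to j$ if $i\neq j$ and $t_j\in c(s_i)$. Since the rank is at most $r$, this digraph has a cycle. By (C), the routes on that cycle are in the same class, a contradiction.

Replace each vertex by one copy per class. Each allowed route then has a unique lift, and we let $\hat D$ be the union of the lifts. The copy used at a vertex is determined by the source of the route, and also by its sink. In particular, each $D_s$ is a subgraph of $\hat D$. The second invariant is that the allowed routes can be given weights of total at least $\nu^*$, with load at most 1 on each vertex of $\hat D$.

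Identify a walk of $\hat D$ with its vector of arc multiplicities, and let $\mathcal L$ be the linear span of the allowed routes. We claim that *every source-to-sink path of $\hat D$ belongs to $\mathcal L$*.

Let $AB$ and $A'B'$ be allowed routes split at the same vertex $\hat v$ of $\hat D$. If they have the same source, then $AB'$ is allowed. If they have the same sink, then $AB'$ is allowed by (C). In both cases $A\equiv A'$ modulo $\mathcal L$. Hence all initial parts of allowed routes ending at $\hat v$ have the same residue $\pi(\hat v)$ modulo $\mathcal L$. Each arc $\hat u\hat v$ is congruent to $\pi(\hat v)-\pi(\hat u)$, and $\pi$ vanishes at sources and sinks. The claim follows by summing along the path.

Let $\mathcal K$ be the polyhedral cone of the vectors $\sum_sf_s$, where $f_s$ is a nonnegative flow in $D_s$ from $s$ to $c(s)$. Its members are the nonnegative combinations of allowed paths and of cycles of the $D_s$. Compute $z\in\mathcal K$ of value at least $\nu^*$ with vertex loads at most 1. By integrality of single-commodity flows, $\hat D$ has at least $\nu^*$ disjoint source-to-sink paths. Let $z'$ be their sum.

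If $z'\in\mathcal K$, these paths are allowed routes, because they are the only source-to-sink paths in the support of $z'$. Their images in $D$ prove the lemma.

Otherwise, let $z''$ be the last point of $\mathcal K$ on the segment from $z$ to $z'$. Linear programming duality gives a linear form $y$ that is nonnegative on $\mathcal K$, with $y(z'')=0$ and $y(z')<0$. View $y$ as arc lengths. In each $D_s$, all cycles and all routes from $s$ have nonnegative length. Replace $D_s$ by the union of its routes from $s$ of length 0. Since these are shortest walks from $s$, the new allowed routes are exactly the old ones of length 0.

The exchange in (C) preserves total length, so (C) still holds. The vector $z''$ decomposes into paths and cycles of length 0, and the new classes refine the old ones. So the second invariant still holds. Finally, $z'\in\mathcal L$ and $y(z')\neq0$, so some route is no longer allowed, and some $D_s$ has lost an arc.

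There are thus polynomially many iterations. Each one solves linear programs of polynomial size, with $z$ recomputed from the current subgraphs. □

To remove the congestion, we use the following terminology. A *system* is a family of walks $W_1,\dots,W_n$, each with a *colour* $c_i$ and a *target* $t_i\in c_i$. Its rank is that of its colours. Its *congestion* is the largest number of its walks containing a common vertex.

A *solution* of the system is a set of disjoint paths in the union of the walks. Each of them must go from the first vertex of some $W_i$ to the last vertex of some $W_j$ with $t_j\in c_i$, and it inherits the colour $c_i$ and the target $t_j$. "Disjoint" now always means vertex-disjoint.

## 4 Merging Two Families of Disjoint Paths

This section treats systems whose walks consist of two parts, each taken from a family of disjoint paths. We use the deferred acceptance method of Gale and Shapley [6]. Its use for splicing two families of paths, which is our case $r=1$, is known [3,4]. We also need a selection lemma.

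**Lemma 3.** *Consider $n$ items, where item $i$ has disjoint sets $A_i$ and $B_i$ with $|A_i|\le a$ and $|B_i|\le b$. One can select in polynomial time at least $n/(3(b+1)^a)$ items such that $A_i\cap B_j=\emptyset$ for all selected $i$ and $j$.*

*Proof.* Mark each element independently with probability $1/(b+1)$. Select $i$ if all of $A_i$ and none of $B_i$ is marked. This has probability at least $(b+1)^{-a}/e$. The method of conditional expectations makes the choice deterministic. □

**Theorem 2.** *There are constants $b_r=2^{2^{O(r\log r)}}$ with the following property. Let $P_1,\dots,P_n$ be disjoint paths, and let $Q_1,\dots,Q_n$ be disjoint paths, with $P_i$ ending at the first vertex of $Q_i$. If the system $(P_iQ_i)$ has rank at most $r$, one can find in polynomial time a solution of size at least $n/b_r$. Moreover, each of its paths lies in the union of at most $b_r$ of the paths $P_i$ and $Q_j$.*

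We call the $P_i$ and the $Q_j$ *tracks*. The idea is that a track $Q_j$ can carry the colour of one $P$-track to another one that it meets later. The set of targets that a $P$-track can serve is a flat, so it can grow only a bounded number of times.

*Proof.* We use induction on $r$.

If $r=1$, all colours are equal. Each $P_i$ makes offers at its successive intersections with the $Q$-tracks, and pauses while one of its offers is kept. Each $Q_j$ keeps, among the offers received, only the one that comes last along it. For each offer kept in the end, follow the $P$-track up to it and the $Q$-track from it.

These paths are disjoint. Indeed, if the used part of a $P$-track meets the used part of $Q_j$, an offer was made at that vertex, so it is the offer kept by $Q_j$. For each $i$, either $P_i$ has a kept offer, or it made an offer at its last vertex and $Q_i$ keeps one. Hence $b_1=2$ works.

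Let $r\ge2$. If at least half of the colours equal $U$, apply the case $r=1$ to them. Otherwise discard those indices, at the cost of a factor 2, and let $n$ be the number of indices left. The set $U$ and the flats still refer to the original colours. Define
$$K=4r^2,\quad \Delta_1=1,\quad L_a=\Delta_aK^2,\quad M_a=r\Delta_aL_aK,\quad \Delta_{a+1}=\Delta_a+1+L_a(1+\Delta_aM_a).$$
For $a\le r$, these numbers are at most $2^{2^{O(r)}}$.

**Segments and feeders.** The algorithm works in rounds. Each $Q_j$ has an *active suffix*, initially the whole of $Q_j$. We also maintain a set of *segments*. A segment $\sigma$ is a subpath of some $P_i$. It has a round number $\rho(\sigma)$ and a *label* $F(\sigma)$, which is a flat containing $c_i$ and different from $U$. Each $P_i$ carries at most one segment of each round.

A *feeder* of colour $c$ is a walk $X^1Y^1\cdots X^pY^p$, with $p\ge0$, that starts at the first vertex of a track $P_h$ with $c_h=c$ and satisfies two conditions.

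(W1) Each $X^k$ is a subpath of a segment $\sigma^k$, and each $Y^k$ is a subpath of an active suffix. Moreover, $\rho(\sigma^1)<\dots<\rho(\sigma^p)$ and $c\subseteq F(\sigma^1)\subseteq\dots\subseteq F(\sigma^p)$.

(W2) No segment $\sigma$ with $\rho(\sigma)<\rho(\sigma^k)$ and $c\subseteq F(\sigma)$ meets $Y^k$.

At the start of round $a$, the segments of that round are single vertices, and the following invariants hold.

(I1) For each segment $\sigma$ and each $t\in F(\sigma)$, we have recorded a feeder that ends at the first vertex of $\sigma$ and whose colour contains $t$. Its segments come from rounds before $\rho(\sigma)$. Its colour and its labels are contained in $F(\sigma)$.

(I2) Each segment has a *support*, which is a set of tracks. The support contains the track of the segment, the tracks used by its feeders, and the supports of the segments they use. Each track belongs to at most $\Delta_a$ supports.

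(I3) For each $b<a$, the segments of round $b$ that meet a given active suffix have at most $L_a$ distinct labels.

The segments of round 1 are the first vertices of the $P_i$, with label $c_i$, trivial feeders and support $\{P_i\}$. Round $a$ has three steps.

**Step 1: growing the segments.** Each segment of round $a$ grows along its track. It makes an offer at each of its vertices lying on an active suffix. Among all the offers received, $Q_j$ considers the last one along $Q_j$ for each label, and keeps the last $L_a$ of these (all of them if there are fewer). An offer that is not kept can never be kept later. A segment pauses while $K$ of its offers are kept, and stops at the end of its track.

When no segment can move, call a segment *full* if $K$ of its offers are kept. Call $Q_j$ *saturated* if it keeps $L_a$ offers. Shorten the active suffix of each saturated track so that it starts at its first kept offer.

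If a segment of round $a$ now meets an active suffix, an offer with its label is kept at that vertex or later. So (I3) holds for $b=a$ as well.

Delete every segment whose support contains a saturated track. By (I2), the feeders of the remaining segments are intact. At most $Kn/L_a=n/(\Delta_aK)$ tracks are saturated, so at most $n/K$ segments are deleted.

**Step 2: finding early junctions.** Do the following for $b=1,\dots,a$, in this order.

Create a *request* $(j,b,F)$ for each label $F$ of a segment of round $b$ that meets the active suffix of $Q_j$. There are at most $nL_a$ requests. Each one moves along that suffix from its start, and applies at each vertex lying on a segment of round $b$ with label $F$. A segment retains, among the applications received, the $M_a$ that come first along it (all of them if there are fewer). A request that is refused or displaced moves on.

At the end, *trim* each segment that retains $M_a$ requests, so that it ends at the last retained one. Delete all segments of rounds greater than $b$ whose support contains the track of a trimmed segment. Again the feeders of the remaining segments are intact.

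A refused or displaced application lies beyond the end of the trimmed segment, and later values of $b$ do not affect round $b$. Hence, after Step 2:

(J) If a segment of round $b$ with label $F$ meets the active suffix of $Q_j$ at $v$, then $(j,b,F)$ is retained at a vertex of that suffix not later than $v$.

At most $anL_a/M_a\le n/(\Delta_aK)$ segments are trimmed. So Step 2 trims or deletes at most $n/K$ segments of round $a$. Call a segment of round $a$ *intact* if it has been neither trimmed nor deleted.

For a vertex $y$ of the active suffix of $Q_j$, let $\Phi_j(y)$ be the union of the labels of the segments meeting this suffix at or before $y$. For each $t\in\Phi_j(y)$, we construct a feeder ending at $y$ whose colour contains $t$.

Among the segments meeting the suffix at or before $y$ whose label contains $t$, take one of smallest round $b$, and let $F$ be its label. By (J), the request $(j,b,F)$ is retained by a segment $\sigma$ at a vertex $v$ not later than $y$. Follow the feeder of $\sigma$ for $t$, then $\sigma$ up to $v$, then $Q_j$ from $v$ to $y$.

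Condition (W1) is clear. Condition (W2) holds for the last piece by the choice of $b$. It persists for the other pieces, since segments of earlier rounds can only shrink or disappear. The colour and the labels of this feeder are contained in $\Phi_j(y)$.

**Step 3: stopping or relabelling.** Call $Q_j$ a *winner* if $t_j\in\Phi_j(y)$, where $y$ is its last vertex. If there are at least $n/L_a$ winners, stop.

Otherwise, consider an offer of an intact segment $\sigma$ that was kept in Step 1, at a vertex $y$ of $Q_j$. Call it *useful* if $Q_j$ is not a winner and $\Phi_j(y)\ne F(\sigma)$. Each intact segment $\sigma$ with a useful offer chooses one, and creates on its track a segment of round $a+1$, consisting of $y$.

The label of the new segment is $\Phi_j(y)$. It strictly contains $F(\sigma)$, and it differs from $U$ because it misses $t_j$. The feeders are those constructed above. The support consists of the track of $\sigma$, the track $Q_j$, and the supports of the segments retaining requests of $Q_j$.

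A given track lies in at most $\Delta_a$ old supports. Each of these segments retains at most $M_a$ requests, and each $Q_j$ gives rise to at most $L_a$ new segments. So (I2) holds with $\Delta_{a+1}$, and all the invariants are maintained.

**The algorithm stops within $r-1$ rounds.** Suppose that round $a\le r-1$ does not stop. We count its segments that have no successor.

- At most $2n/K$ are not intact.
- An intact segment on $P_i$ that is not full reaches the first vertex of $Q_i$. So $Q_i$ is a winner or was saturated in some round. There are at most $(r+1)n/K$ such segments.
- The winners keep fewer than $n$ offers in total. On any other $Q_j$, the kept offers of intact segments that are not useful have distinct labels of the form $\Phi_j(y)$. These labels form a chain, so there are at most $r$ of them by (F1). Hence at most $(r+1)n/K$ full intact segments have no useful offer.

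The total is at most $(2r+4)n/K\le n/r$. If none of the first $r-1$ rounds stopped, there would be a segment of round $r$. The successive labels on its track, together with $U$, would form a chain of $r+1$ flats. This contradicts (F1).

**Selecting feeders.** Let $a$ be the last round, and write $L=L_a$. For each winner $Q_j$, construct as above a feeder $\pi$ to its last vertex whose colour contains $t_j$, and put $t_\pi=t_j$. Each of these feeders uses at most $2r$ tracks, and each track is used by at most $1+\Delta_aM_a$ of them.

Greedily keep a $1/(2r(1+\Delta_aM_a))$ fraction of them in which no two share a track. Then keep a $2^{-r}$ fraction whose segments have the same sequence of rounds $\rho_1<\dots<\rho_p$. Write $X^k(\pi)$ and $Y^k(\pi)$ for the *pieces* of index $k$ of $\pi$, and $F^k(\pi)$ for its $k$-th label.

Apply Lemma 3 with
$$A_\pi=\{(k,l,F^k(\pi)):k<l\},$$
$$B_\pi=\{(k,l,F):k<l\text{ and a segment of round }\rho_k\text{ with label }F\text{ meets }Y^l(\pi)\}.$$
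These sets are disjoint by (W2), and their sizes are at most $r^2$ and $r^2L$. We obtain a set $\Pi_0$ of at least $n/2^{2^{O(r)}}$ feeders such that
$$X^k(\pi)\cap Y^l(\pi')=\emptyset\qquad\text{for all }k<l\text{ and }\pi,\pi'\in\Pi_0.\tag{1}$$

Call $X^l(\pi)Y^l(\pi)$ an *$l$-block*, and give it the label $F^l(\pi)$. By (1), a piece $X^k(\pi)$ with $k<l$ meets no $l$-block of another feeder. A piece $Y^k(\pi)$ meets the $l$-blocks of other feeders only in their $X$-pieces, so (I3) applies to it. Therefore:

(B) Each piece of index less than $l$, and each piece $Y^l(\pi)$, meets $l$-blocks with at most $L+1$ distinct labels.

**Making the paths disjoint.** Let $b=b_{r-1}$. For $l=0,\dots,p$, we construct a set $\Pi_l\subseteq\Pi_0$ and disjoint paths $R_\pi$, for $\pi\in\Pi_l$, with the following properties.

- $R_\pi$ goes from the first vertex of some $P_h$ to the end of the $l$-block of $\pi$.
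- $t_\pi\in c_h\subseteq F^l(\pi)$.
- $R_\pi$ lies in the union of at most $b^{2l}$ pieces of index at most $l$.

For $l=0$, let $R_\pi$ be the first vertex of $\pi$, and let $F^0(\pi)$ be the colour of $\pi$. We regard this vertex as a piece of index 0. It meets at most two $l$-blocks for each $l$, so (B) holds for it too.

Suppose that $\Pi_{l-1}$ has been constructed. Apply Lemma 3 with $A_\pi=\{F^l(\pi)\}$, and with $B_\pi$ the set of the other labels of $l$-blocks meeting $R_\pi$ or $Y^l(\pi)$. By (B), $|B_\pi|\le(b^{2l-2}+1)(L+1)$.

The paths $R_\pi$ are pairwise disjoint, and so are the pieces $X^l(\pi)$. Hence two selected walks $R_\pi X^l(\pi)Y^l(\pi)$ with different labels $F^l(\pi)$ are disjoint, and each label $F$ can be treated separately.

For a given $F$, the colours of the paths $R_\pi$ are contained in $F\ne U$. By (F2), they have rank at most $r-1$. Apply the induction hypothesis to the paths $R_\pi$ and the pieces $X^l(\pi)$, with targets $t_\pi$. Apply it again to the resulting paths and the corresponding pieces $Y^l(\pi)$. This keeps a $1/b^2$ fraction of the selected feeders, and multiplies the number of pieces per path by at most $b^2$. The three properties hold for $l$.

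For $l=p$, the paths $R_\pi$ form a solution. Since $p<r$, both the loss and the number of tracks per path are at most $2^{2^{O(r)}}b_{r-1}^{O(r^2)}$. This recurrence gives $b_r=2^{2^{O(r\log r)}}$.

In each round, every vertex receives a bounded number of offers and applications. The recursion has depth $r$. So the running time is polynomial. □

## 5 The Approximation Algorithm

We now reduce any system of bounded congestion to the situation of Theorem 2. Let $g(1,C)=C$ and $g(r,C)=9C\,b_r\,g(r-1,C)$.

**Theorem 3.** *Given a system of $n$ paths with rank at most $r$ and congestion at most $C$, one can find in polynomial time a solution of size at least $n/g(r,C)$.*

*Proof.* If $r=1$, all colours are equal. A vertex set meeting all the paths has size at least $n/C$, so Menger's theorem gives the solution.

Let $r\ge2$. Give each $W_i$ a new private first vertex, to be removed at the end. We maintain a prefix $A_i$ of each $W_i$, initially this vertex, so that prefixes of different colours are disjoint. An index is *moving*, *finished*, *frozen*, or a *guest* of another index, its *host*. Initially all indices are moving.

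While some index $i$ is moving, do the following. If $A_i=W_i$, then $i$ is finished. Otherwise let $v_i$ be the vertex following $A_i$ on $W_i$. If $v_i$ lies on no prefix of another colour, append it to $A_i$. If it lies on such a prefix $A_j$, then $i$ becomes a guest of $j$, with *port* $v_i$.

Whenever an index $j$ gets a third guest, it becomes frozen for good, and it leaves its own host if it has one. We cut $A_j$ just before the last of the three ports along $W_j$, and one guest with that port starts moving again.

Thus each index has at most two guests. If $i$ is a guest of $j$, the part of $W_j$ before $v_i$ lies in $A_j$. A dismissed guest never returns to the same host at the same port, so the process takes polynomial time.

Suppose that $m$ indices are frozen at the end. Each of them has two guests just after each of its cuts. Afterwards it loses a guest without replacement only when that guest becomes frozen, which happens at most $m$ times in total. So there are at least $2m-m=m$ guests at the end. It follows that there are at least $n/3$ finished indices or at least $n/3$ guests.

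In the first case, finished paths of different colours are disjoint. Applying the case $r=1$ to each colour gives $n/(3C)$ paths.

In the second case, consider for each guest $i$, with host $j$, the suffix of $W_i$ starting at $v_i$. Give it the colour $c_i\cup c_j$ and the target $t_i$. By (F3), this system has rank at most $r-1$. Induction gives a solution $\mathcal Q$ of size at least $n/(3g(r-1,C))$.

Each $Q\in\mathcal Q$ starts at the port $v_i$ of a guest $i$ with host $j$, and its target lies in $c_i$ or in $c_j$. Accordingly, let its *leg* be the part of $W_i$ or of $W_j$ strictly before $v_i$. The leg keeps its own colour and takes the target of $Q$.

Each leg lies in $A_i$ or $A_j$, so legs of different colours are disjoint. Each prefix contains at most three legs, so the legs have congestion at most $3C$. Applying the case $r=1$ to each colour gives at least $|\mathcal Q|/(3C)$ disjoint paths.

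Each of these paths is joined by an arc to the start of its own member of $\mathcal Q$, whose target lies in its colour. Subdivide these arcs by new vertices and apply Theorem 2. We obtain a solution of size at least $|\mathcal Q|/(3Cb_r)\ge n/g(r,C)$. □

The routes of Lemma 2, shortened to paths, form a system of rank and congestion at most $r$. Theorem 3 turns them into an integer multiflow of value at least $\nu^*/g(r,r)$.

For the multicut we use the bound of Chekuri and Madan [2, Theorem 1.3]: if $r(H)\le r$, a multicut of capacity at most $r\nu^*$ can be computed in polynomial time. Taking $\alpha_r=\max\{2,g(r,r)\}$ to account for the preprocessing of Section 3, we obtain:

**Theorem 4.** *For every fixed $r$, there is a polynomial-time algorithm that, given an instance of directed MaxIMF with $r(H)\le r$, computes an integer multiflow of value at least $\nu^*/\alpha_r$ and a multicut of capacity at most $r\nu^*$, where $\alpha_r=2^{2^{O(r\log r)}}$. In particular, $\tau\le r\alpha_r\,\nu$.*

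The ratio depends neither on the number of terminals nor on the capacities. Theorem 4 extends to vertex capacities, by splitting vertices, and to undirected networks, by the edge gadget of [12, (70.9)]. Together with Theorem 1, it gives the classification.

**Theorem 5.** *Let $\mathcal H$ be any class of demand graphs, and consider directed MaxIMF with $H\in\mathcal H$. The following are equivalent.*

1. *The triangular rank is bounded on $\mathcal H$.*
2. *There is a constant $C$ such that $\tau\le C\nu$ for all instances.*
3. *There is a constant $C$ such that $\nu^*\le C\nu$ for all instances.*

*If these conditions hold, the problem has a polynomial-time constant-factor approximation algorithm. If they fail, it is $\mathcal{NP}$-hard to approximate within any constant factor.*

*Proof.* By Theorem 4, condition 1 implies condition 2 and gives the algorithm. Condition 2 implies condition 3 because $\nu^*\le\tau$. If condition 1 fails, apply Theorem 1 to members of $\mathcal H$ of arbitrarily large triangular rank. This contradicts condition 3 and gives the hardness. □

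## 6 Conclusion and Open Problems

In digraphs, the triangular rank of the demand graph decides whether integer multiflows satisfy an approximate max-flow min-multicut theorem. Unless $\mathcal P=\mathcal{NP}$, it also decides whether they can be approximated within a constant factor. Matchings and skew bicliques are the only obstructions, and the multiterminal problem is an instance of rank 2.

Several questions remain. Our bounds are far apart: can $\alpha_r$ be made polynomial in $r$, and is $\log\log k$ the true order of the gap for the skew biclique of order $k$? The proof of Theorem 1 relies on the direction of the rows, so we do not know whether skew bicliques admit a constant ratio in undirected graphs. Finally, the tractability of MaxIMTF in planar digraphs, also raised in [1], is not addressed here.
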